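# The Limit Distribution of the Operator Norm Minimizing Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varepsilon(\beta)$ be an $N\times T$ matrix of iid, smooth moment functions of a scalar parameter, with finite moments of all orders, a unique zero mean point and a nonzero Jacobian. We derive the limit distribution of the estimator that minimizes the operator norm $\|\varepsilon(\beta)\|$ when $N$ and $T$ grow proportionally. Its exact rate of convergence is $(NT)^{1/4}$. If the moment function is correlated with its derivative, the estimator is driven to the point where an outlying singular value is about to appear. Its error is then deterministic to first order and half-normal at order $(NT)^{-3/8}$. Otherwise, the limit is the minimizer of an explicit random function on a bounded interval. We apply the result to instrumental variables and to estimation of a mean, where for $N=T$ the limit is a truncated Cauchy law.

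## 1 Introduction

The largest singular value of a large noise matrix is well understood. Its first order behavior was found by Geman (1980), and its Tracy–Widom fluctuations by Johnstone (2001) and, for non-Gaussian entries, by Pillai and Yin (2014), among others. A rank one signal added to the noise moves it to first order only if the signal exceeds a critical strength. This is the BBP transition of Baik, Ben Arous and Péché (2005); see Benaych-Georges and Nadakuditi (2012) for additive signals in rectangular matrices.

Franguridi and Moon (2019) proposed to use the largest singular value as an estimation criterion. Given moment functions with $\mathbb E\varepsilon_{it}(\beta_0)=0$, their estimator is
$$\hat\beta=\arg\min_{\beta\in\mathbf B}\|\varepsilon(\beta)\|,\qquad \varepsilon(\beta)=[\varepsilon_{it}(\beta)]\in\mathbb R^{N\times T},$$
and they deduced its consistency from a uniform bound on the operator norm. Other estimators built from spectra have been studied by Moon and Weidner (2018) and Chetverikov and Manresa (2022). To our knowledge, neither the exact rate nor the limit distribution of $\hat\beta$ has been investigated.

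The difficulty is that, near $\beta_0$, the mean of $\varepsilon(\beta)$ is a rank one signal below the BBP threshold. The criterion is therefore flat to first order on a whole interval, and the minimizer is determined by variations smaller than the Tracy–Widom fluctuations. Such variations were bounded in the eigenvalue sticking theorems of Benaych-Georges, Guionnet and Maïda (2011) and Bloemendal et al. (2016). Gaussian limits for projections of edge eigenvectors appear in the latter paper, in Knowles and Yin (2013) and in Ding (2019). Limit laws below the Tracy–Widom scale are also known for the effect of deleting rows and columns of a Wigner matrix (Huang, 2022; Bao et al., 2025). Our problem requires, in addition, control of the noise matrix as it moves with $\beta$, in a direction that may depend on the noise itself.

In this paper we obtain the limit distribution of $\hat\beta$ for a scalar parameter, iid smooth moment functions with all moments finite, and $N/T\to c\in(0,\infty)$. Let $\mu\neq0$ be the derivative at $\beta_0$ of the mean of $\varepsilon_{it}(\beta)$. Let $\sigma>0$ and $\dot\sigma$ be the value and derivative at $\beta_0$ of its standard deviation. If $\dot\sigma\neq0$, we show that
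$$\hat\beta-\beta_0=-\operatorname{sgn}(\dot\sigma)\frac{\sigma}{|\mu|}\left[(NT)^{-1/4}-\frac{\zeta_{NT}}{2\sqrt{|\dot\sigma/\mu|}}\,(NT)^{-3/8}\right],\qquad \zeta_{NT}\Rightarrow|N(0,1)|.$$
If $\dot\sigma=0$, then $(NT)^{1/4}(\mu/\sigma)(\hat\beta-\beta_0)$ converges to the minimizer over $(-1,1)$ of an explicit function of three independent normal variables. The limits depend on the distribution of the data only through first and second moments.

Section 2 collects the tools from random matrix theory and derives the main result. Section 3 works out two examples, and Section 4 concludes. The more technical proofs are in the appendices.

Primes denote transposes and dots denote derivatives in $\beta$. We set $n=\sqrt{NT}$ and fix a sufficiently small constant $\kappa>0$. We write $x\lesssim y$, or $x=O_*(y)$, if $|x|\le n^{C\kappa}y$ for large $n$. Here $C$ is an absolute constant, which may increase finitely many times in the course of the argument. An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$. We abbreviate "with probability approaching one" to w.p.a.1.

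## 2 Limit distribution of the estimator

### 2.1 The edge of the spectrum

Assume that $\rho=(N/T)^{1/4}\to\rho_0\in(0,\infty)$. For an $N\times T$ matrix $X$, let
$$\mathcal H(X)=\begin{pmatrix}0&X\\X'&0\end{pmatrix},$$
so that the largest eigenvalue is $\lambda_1(\mathcal H(X))=\|X\|$. The letter $i$ indexes the first $N$ coordinates and $t$ the last $T$. Put
$$\lambda_+=\rho+\rho^{-1},\qquad \Pi=\operatorname{diag}(\rho^{-1}I_N,\ \rho I_T),\qquad \mathbf a=\frac{1}{\sqrt N}\binom{\mathbf 1_N}{0},\qquad \mathbf b=\frac1{\sqrt T}\binom{0}{\mathbf 1_T}.$$
Let $\mathcal P$ consist of $\mathbf a$, $\mathbf b$ and the coordinate vectors $e_j$. Throughout, $p$ and $q$ range over $\mathcal P$.

For $H=\mathcal H(X)$, write $\lambda=\lambda_1(H)$. Let $w=(u',v')'/\sqrt2$ be a corresponding unit eigenvector, where $u,v$ are the top singular vectors of $X$. Define
$$G=(z_*-H)^{-1},\qquad z_*=\lambda_++\mathrm i\,n^{-2/3+\kappa}.$$
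When $\lambda$ is simple, let $R$ be the Moore–Penrose inverse of $\lambda-H$.

We call $H=\mathcal H([h_{it}])$ *standard* if the variables $\sqrt n\,h_{it}$ are iid with mean zero and variance one. Their law may depend on $n$, but each moment must be bounded in $n$. The following facts are known.

**Theorem 1 (Rigidity, local law and gap).** *Let $H$ be standard. With overwhelming probability, uniformly over laws with given moment bounds,*
$$|\lambda-\lambda_+|\le n^{-2/3+\kappa},\qquad \max_{p,q\in\mathcal P}|p'(G-\Pi)q|\le n^{-1/3+\kappa}.$$
*Moreover, $\lambda_1(H)-\lambda_2(H)\ge n^{-2/3-\kappa}$ w.p.a.1.*

The first bound is in Bloemendal et al. (2014, Theorem 2.10). The second is the anisotropic local law of Knowles and Yin (2017, Theorem 3.14) at the upper edge, with identity covariance. Up to a rescaling of the two blocks, that law approximates $(z-H)^{-1}$ by $\operatorname{diag}(g_1I_N,g_2I_T)$, where
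$$g_1^{-1}=z-\rho^{-2}g_2,\qquad g_2^{-1}=z-\rho^2g_1.$$
This matrix equals $\Pi+O(|z-\lambda_+|^{1/2})$ near $\lambda_+$. The last claim follows from the joint convergence of the two largest eigenvalues on the scale $n^{-2/3}$ (Knowles and Yin, 2017, Corollary 3.19), because the limit points are almost surely distinct (Ramírez, Rider and Virág, 2011).

Call a matrix $H$ *regular* if $\lambda-\lambda_+\lesssim n^{-2/3}$ and $p'(G-\Pi)q\lesssim n^{-1/3}$ for all $p,q$. Call it *separated* if $\lambda$ is simple and $\|R\|\lesssim n^{2/3}$.

**Lemma 1.** *If $H$ is regular, then $p'w\lesssim n^{-1/2}$. If it is also separated, then $\|Rp\|\lesssim n^{1/6}$ and $p'(R-\Pi)q\lesssim n^{-1/3}$.*

*Proof.* Since $\Pi$ is real, $\|Gp\|^2=|\operatorname{Im}p'Gp|/\operatorname{Im}z_*\lesssim n^{1/3}$. Also $n^{-2/3}\le|z_*-\lambda|\lesssim n^{-2/3}$. Hence $|p'w|\le|z_*-\lambda|\,\|Gp\|\lesssim n^{-1/2}$. Next,
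$$\|Rp\|\le\|R(z_*-H)\|\,\|Gp\|\le(1+|z_*-\lambda|\,\|R\|)\|Gp\|\lesssim n^{1/6}.$$
The last claim follows from the identity $R-G=(z_*-\lambda)RG-ww'/(z_*-\lambda)$. ∎

### 2.2 The main result

We work under three assumptions.

**Assumption 1.** $\mathbf B$ is a compact interval with $\beta_0$ in its interior, and $N,T\to\infty$ with $(N/T)^{1/4}\to\rho_0\in(0,\infty)$.

**Assumption 2.** The processes $\varepsilon_{it}(\cdot)$ are iid, with a law that does not depend on $(N,T)$. Their paths are three times continuously differentiable. The suprema over $\mathbf B$ of $|\varepsilon_{it}|$ and of the absolute values of its first three derivatives have finite moments of all orders.

**Assumption 3.** The mean $m(\beta)=\mathbb E\varepsilon_{it}(\beta)$ vanishes only at $\beta_0$, and $\mu=\dot m(\beta_0)\ne0$. The standard deviation $\sigma(\beta)$ of $\varepsilon_{it}(\beta)$ satisfies $\sigma=\sigma(\beta_0)>0$.

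Assumption 3 is the usual identification condition. Assumption 2 does not require sub-Gaussian tails, but it excludes the serial dependence allowed by Franguridi and Moon (2019). We take $\hat\beta$ to be any measurable minimizer. The form of the limit will be decided by
$$\nu=\frac{\dot\sigma(\beta_0)}{\mu}=\frac{\mathbb E[\varepsilon_{it}(\beta_0)\dot\varepsilon_{it}(\beta_0)]}{\sigma\mu}.$$

We begin by localizing the estimator. Let $W(\beta)=\varepsilon(\beta)-\mathbb E\varepsilon(\beta)$. By Latała (2005), an $N\times T$ matrix of iid centered entries with bounded fourth moment has expected norm $O(\sqrt n)$. Thus
$$\sup_\beta\|W(\beta)\|\le\|W(\beta_0)\|+\int_{\mathbf B}\|\dot W(\beta)\|\,d\beta=O_p(\sqrt n).$$
Since $\|\varepsilon(\hat\beta)\|\le\|W(\beta_0)\|$, we have $n|m(\hat\beta)|\le2\sup_\beta\|W(\beta)\|$. Assumption 3 then gives
$$\hat\beta-\beta_0=O_p(n^{-1/2}).\tag{1}$$

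For $\beta$ near $\beta_0$, define
$$H(\beta)=\frac{\mathcal H(W(\beta))}{\sqrt n\,\sigma(\beta)},\qquad\theta(\beta)=\frac{\sqrt n\,m(\beta)}{\sigma(\beta)},\qquad A=\mathbf a\mathbf b'+\mathbf b\mathbf a'.$$
Then $H(\beta)$ is standard, and
$$\|\varepsilon(\beta)\|=\sqrt n\,\sigma(\beta)\,\lambda_1\big(H(\beta)+\theta(\beta)A\big).\tag{2}$$
The BBP threshold corresponds to $|\theta|=1$. The parameter enters (2) through the signal, the noise and the scale, and we treat these in turn.

The effect of the signal is expressed through
$$Z_1=\sum_iu_i,\qquad Z_2=\sum_tv_t,\qquad P=\frac{\rho^{-1/2}Z_1+\rho^{1/2}Z_2}{2},\qquad Q=\frac{\rho^{-1/2}Z_1-\rho^{1/2}Z_2}{2}.$$
The next lemma uses the reduction to a finite-dimensional equation that underlies the sticking theorems, but retains the leading term. Set $d=n^{-3/10}$.

**Lemma 2 (Effect of the signal).** *If $H$ is regular and separated, then uniformly over $|\theta|\le1-d$,*
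$$n\big(\lambda_1(H+\theta A)-\lambda\big)=\frac{P^2}{1-\theta}+\frac{Q^2}{1+\theta}-P^2-Q^2+O_*\!\left(\frac{n^{-1/30}}{1-|\theta|}\right).$$

*Proof.* Let $U$ have the two columns $(\rho^{1/2}\mathbf a\pm\rho^{-1/2}\mathbf b)/\sqrt2$, and let $J=\operatorname{diag}(1,-1)$. Then $A=UJU'$ and $U'\Pi U=I_2$. Also $x:=\sqrt n\,U'w=(P,Q)'$, with $\|x\|\lesssim1$.

Consider $s$ with $|s-\lambda|\le n^{-0.69}$, a distance much smaller than the gap below $\lambda$. Let $R_s$ be the inverse of $s-H$ on $w^\perp$, extended by zero. It is positive definite on $w^\perp$, and $R_s-R=(\lambda-s)R_sR$. Lemma 1 gives
$$\Sigma_s:=U'R_sU=I_2+O_*(n^{-1/3}).$$
Hence $|\theta|\,\|\Sigma_s\|<1$ and $\|(I_2-\theta\Sigma_sJ)^{-1}\|\le2/(1-|\theta|)$. The first inequality shows that the compression of $s-H-\theta A$ to $w^\perp$ is positive definite. By the Woodbury identity, its Schur complement is
$$g(s)=s-\lambda-n^{-1}\theta\,x'J(I_2-\theta\Sigma_sJ)^{-1}x.$$

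The last term is $O_*(n^{-0.7})$, so $g$ is negative at the left end of the range of $s$ and positive at the right end. Therefore $\lambda_1(H+\theta A)$ lies in this range and is a zero of $g$. Replacing $\Sigma_s$ by $I_2$ turns $\theta\,x'J(I_2-\theta\Sigma_sJ)^{-1}x$ into
$$\frac{\theta P^2}{1-\theta}-\frac{\theta Q^2}{1+\theta},$$
which is the stated main term. The error is $O_*(n^{-1/3}(1-|\theta|)^{-2})$, and $n^{-1/3}/d=n^{-1/30}$. ∎

We turn to the noise. Call $(H,K)$ a *standard pair* if $H$ is standard, $K=\mathcal H([k_{it}])$, the pairs $(h_{it},k_{it})$ are iid, each moment of $\sqrt n\,k_{it}$ is bounded in $n$, and
$$\mathbb Ek_{it}=\mathbb Eh_{it}k_{it}=0.$$
The variable $k_{it}$ may be a function of $h_{it}$. The entries of $H(\beta)$ have constant mean and variance in $\beta$, so $(H(\beta),\dot H(\beta))$ is a standard pair. Put $\tau^2=n\,\mathbb Ek_{it}^2$ and
$$Z_3=\sqrt n\,w'Kw.$$
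From now on, $\zeta_1,\zeta_2,\zeta_3$ are independent $N(0,1)$ variables.

**Lemma 3 (Joint normality).** *Let $(H,K)$ be a standard pair with $\tau\to\tau_0$, and choose the sign of $w$ by an independent fair coin. Then $(Z_1,Z_2,Z_3)\Rightarrow(\zeta_1,\zeta_2,\tau_0\zeta_3)$.*

*Proof.* See Appendix B. ∎

In the rest of this section, $\lambda,w,P,Q,Z_3$ refer to the pair $(H(\beta_0),\dot H(\beta_0))$, while $\lambda(\beta),w(\beta)$ refer to $H(\beta)$.

**Lemma 4 (Effect of the noise).** *Fix $M>0$. Under Assumptions 1–3, w.p.a.1 the following holds for all $|\delta|\le Mn^{-1/2}$. The matrix $H(\beta_0+\delta)$ is regular and separated, and, for a suitable sign of its eigenvector,*
$$\lambda(\beta_0+\delta)-\lambda-\delta n^{-1/2}Z_3\lesssim n^{-13/12},\qquad p'\big(w(\beta_0+\delta)-w\big)\lesssim n^{-7/12}.$$

*Proof.* See Appendix C. ∎

We now assemble the criterion. The map $\beta\mapsto\theta(\beta)$ is invertible near $\beta_0$. For bounded $\theta$, its inverse satisfies
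$$\beta_\theta=\beta_0+\frac\sigma\mu\,\theta\,n^{-1/2}+O(n^{-1}).\tag{3}$$
By (1), it suffices to consider $|\theta|\le M$ for a large fixed $M$. All remainders below are uniform over this range. The variable $\hat\theta=\theta(\hat\beta)$ minimizes
$$F(\theta)=n\left(\frac{\|\varepsilon(\beta_\theta)\|}{\sqrt n\,\sigma}-\lambda\right),\qquad F(0)=0.$$
Let $s_\theta=\sigma(\beta_\theta)/\sigma=1+O(n^{-1/2})$ and
$$\Lambda_\theta(\vartheta)=n\big(\lambda_1(H(\beta_\theta)+\vartheta A)-\lambda(\beta_\theta)\big).$$
By (2), (3) and Lemma 4,
$$F(\theta)=n\lambda(s_\theta-1)+\frac\sigma\mu\,\theta Z_3+s_\theta\Lambda_\theta(\theta)+o_p(1).\tag{4}$$
Lemma 4 also shows that $P$ and $Q$ change by $O_*(n^{-1/12})$ when $H(\beta_0)$ is replaced by $H(\beta_\theta)$. Lemma 2 therefore gives, uniformly over $|\vartheta|\le1-d$,
$$\Lambda_\theta(\vartheta)=\frac{P^2}{1-\vartheta}+\frac{Q^2}{1+\vartheta}-P^2-Q^2+\frac{o_p(1)}{1-|\vartheta|}.\tag{5}$$
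For the scale term, Taylor's formula gives
$$n\lambda(s_\theta-1)=\sqrt n\,\lambda\nu\theta+O_p(1).\tag{6}$$
If $\nu=0$, it gives more precisely
$$n\lambda(s_\theta-1)=\frac{\lambda\,\sigma\ddot\sigma(\beta_0)}{2\mu^2}\,\theta^2+o_p(1).\tag{7}$$
By Lemma 3, each of $P$ and $Q$ converges to $N(0,(\rho_0+\rho_0^{-1})/4)$. In particular $P,Q,1/P,1/Q$ are all $O_p(1)$.

*The estimator stays below the threshold.* The function $\Lambda_\theta(\cdot)$ is convex. Extend its chord between $1-2d$ and $1-d$, and evaluate the two endpoints by (5). For $\theta\ge1-d$ this yields
$$\Lambda_\theta(\theta)\ge\frac{P^2+o_p(1)}{d}+\frac{P^2+o_p(1)}{2d^2}\,(\theta-1+d).$$
The same bound holds for $\theta\le-1+d$, with $Q$ and $|\theta|$ in place of $P$ and $\theta$. The slope has order $d^{-2}=n^{3/5}$, which dominates the slope $\sqrt n\,\lambda|\nu|$ in (6). Hence, w.p.a.1,
$$\inf_{1-d\le|\theta|\le M}F(\theta)+\sqrt n\,\lambda|\nu|\ \ge\ \big(\min(P^2,Q^2)+o_p(1)\big)n^{3/10}.$$
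On the other hand, $F(\theta)+\sqrt n\,\lambda|\nu|=O_p(n^{1/4})$ at $\theta=-\operatorname{sgn}(\nu)(1-n^{-1/4})$, where $\operatorname{sgn}(0)=0$. So $|\hat\theta|<1-d$ w.p.a.1, and we may use (5) with $\vartheta=\theta$.

*The case $\nu\neq0$.* Changing the sign of the moment function leaves $\hat\beta$ unchanged and reverses $\nu$ and $\theta$, so assume $\nu>0$. On $[0,1-d]$, we have $F(\theta)+\sqrt n\,\lambda\nu\ge\sqrt n\,\lambda\nu-O_p(1)$. Thus $\hat\theta<0$ w.p.a.1. On $[-1+d,0]$, substitute $\theta=-1+hn^{-1/4}$ in (4)–(6):
$$n^{-1/4}\big(F(\theta)+\sqrt n\,\lambda\nu\big)=\lambda\nu h+\frac{Q^2+o_p(1)}{h}+o_p(1).$$
Comparison with $h=1$ shows that the minimizer $\hat h$ and its reciprocal are $O_p(1)$. On compact subsets of $(0,\infty)$, the right side is uniformly close to the strictly convex function $\lambda\nu h+Q^2/h$. Consequently,
$$\hat h=\frac{|Q|}{\sqrt{\lambda\nu}}+o_p(1)\ \Rightarrow\ \frac{|\zeta_1|}{2\sqrt\nu}.$$

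*The case $\nu=0$.* Now $\tau^2=\operatorname{Var}(\dot\varepsilon_{it}(\beta_0))/\sigma^2$. Put $\omega^2=\operatorname{Var}(\dot\varepsilon_{it}(\beta_0))/\mu^2$. By (4), (5), (7) and Lemma 3, $F$ converges in distribution, uniformly on compact subsets of $(-1,1)$, to
$$L(\theta)=\frac{\theta\,\zeta_1\zeta_2+\tfrac12\theta^2\big(\rho_0^{-1}\zeta_1^2+\rho_0\zeta_2^2\big)}{1-\theta^2}+\omega\,\theta\,\zeta_3+\frac{(\rho_0+\rho_0^{-1})\,\sigma\ddot\sigma(\beta_0)}{2\mu^2}\,\theta^2.\tag{8}$$
Furthermore,
$$0\ge F(\hat\theta)\ge\frac{\min(P^2,Q^2)+o_p(1)}{1-|\hat\theta|}-O_p(1),$$
so $\hat\theta$ is tight in $(-1,1)$.

Almost surely, $L$ tends to infinity at $\pm1$. To see that its minimizer is unique, condition on $\zeta_3$ and $\rho_0^{-1}\zeta_1^2+\rho_0\zeta_2^2$. Then $L(\theta)=L_0(\theta)+x\theta/(1-\theta^2)$, where $L_0$ is fixed and $x=\zeta_1\zeta_2$ has no atoms. Since $\theta/(1-\theta^2)$ is strictly increasing, every minimizer for a larger $x$ is at most every minimizer for a smaller $x$. Hence only countably many values of $x$ admit two minimizers. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives $\hat\theta\Rightarrow\arg\min L$.

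Finally, (3) allows us to replace $\hat\theta$ by $\sqrt n(\mu/\sigma)(\hat\beta-\beta_0)$, with error $O_p(n^{-1/2})$. This proves our main result.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\hat t=(NT)^{1/4}\dfrac\mu\sigma(\hat\beta-\beta_0)$.*

*(a) If $\nu\ne0$, then*
$$(NT)^{1/8}\big(1+\operatorname{sgn}(\nu)\,\hat t\,\big)\ \Rightarrow\ \frac{|\zeta_1|}{2\sqrt{|\nu|}}.$$

*(b) If $\nu=0$, then $\hat t$ converges in distribution to the almost surely unique minimizer over $(-1,1)$ of the function $L$ in (8).*

**Remarks**

(i) The rate $(NT)^{1/4}$ is exact in both cases. In (b), the limit is symmetric, and it has no atom at zero because the slope of $L$ at zero is $\zeta_1\zeta_2+\omega\zeta_3$. The method of moments estimator converges at rate $(NT)^{1/2}$. Under Assumptions 1–3, the relative efficiency of $\hat\beta$ is therefore zero.

(ii) In (a), the estimator moves toward smaller variance until the signal is almost visible in the spectrum. Neither the limit nor the standardized bias depends on the limiting aspect ratio.

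(iii) Let $\hat\sigma$ and $\hat\mu$ be the sample analogs of $\sigma$ and $\mu$ evaluated at $\hat\beta$. Their errors are $O_p(n^{-1/2})$, which is negligible on the scales of Theorem 2. In both cases, the interval
$$\hat\beta\pm(NT)^{-1/4}\,\hat\sigma/|\hat\mu|$$
thus covers $\beta_0$ w.p.a.1, with no critical value needed. In case (a), shrinking it by any fixed factor below one sends the coverage to zero.

(iv) In case (a), the sign of $\dot\sigma(\beta_0)$ can be estimated consistently. Removing the estimated leading bias gives an estimator with exact rate $(NT)^{3/8}$ and a one-sided limit.

## 3 Applications

### 3.1 Estimation of a mean

Let $y_{it}$ be iid with mean $\beta_0$, variance $\sigma^2>0$ and finite moments of all orders. Take $\varepsilon_{it}(\beta)=y_{it}-\beta$, so that $\hat\beta\,\mathbf 1_N\mathbf 1_T'$ is the constant matrix closest to the data in operator norm. For a deterministic matrix, this is a completion problem of the kind solved by Parrott (1978) and Davis, Kahan and Weinberger (1982). Theorem 2 gives the sampling distribution of its solution.

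Here $\nu=\omega=\ddot\sigma=0$. Up to an additive constant,
$$L(\theta)=\frac{P_0^2}{1-\theta}+\frac{Q_0^2}{1+\theta},\qquad P_0,Q_0=\frac{\rho_0^{-1/2}\zeta_1\pm\rho_0^{1/2}\zeta_2}{2}.$$
The minimizer is $(|Q_0|-|P_0|)/(|Q_0|+|P_0|)$. In terms of the Cauchy variable $\mathcal C=\rho_0\zeta_2/\zeta_1$, it equals $-\mathcal C$ if $|\mathcal C|<1$ and $-1/\mathcal C$ otherwise. Under Assumption 1, $(NT)^{1/4}(\hat\beta-\beta_0)/\sigma$ therefore converges to the law with density
$$\frac1\pi\left(\frac{\rho_0}{\rho_0^2+x^2}+\frac{\rho_0}{1+\rho_0^2x^2}\right),\qquad|x|<1.$$
For $N=T$, this is the standard Cauchy law truncated to $(-1,1)$.

The answer depends on how the moment condition is written. If $\mathbf B\subset(0,\infty)$, the function $y_{it}/\beta-1$ defines the same method of moments estimator, but it has $\nu>0$. Part (a) of the theorem then gives
$$(NT)^{1/4}(\hat\beta-\beta_0)\to_p\sqrt{\operatorname{Var}(y_{it})}.$$

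### 3.2 Regression and instrumental variables

Let $y_{it}=\beta_0x_{it}+\eta_{it}$ and $\varepsilon_{it}(\beta)=z_{it}(y_{it}-\beta x_{it})$. Suppose that Assumption 1 holds and that $(x_{it},z_{it},\eta_{it})$ are iid with finite moments of all orders. Dropping subscripts, assume
$$\mathbb E[z\eta]=0,\qquad\mathbb E[zx]\ne0,\qquad\mathbb E[z^2\eta^2]>0.$$
Then $\sigma\dot\sigma(\beta_0)=-\mathbb E[z^2x\eta]$.

If $\mathbb E[\eta\mid x,z]=0$, as in an exogenous regression, case (b) applies. We have $\omega^2=\operatorname{Var}(zx)/(\mathbb E[zx])^2$, and the last term in (8) is $\frac12(\rho_0+\rho_0^{-1})\omega^2\theta^2$.

If $\mathbb E[z^2x\eta]\neq0$, case (a) applies and
$$(NT)^{1/4}(\hat\beta-\beta_0)\ \to_p\ \operatorname{sgn}\big(\mathbb E[z^2x\eta]\big)\,\frac{\sqrt{\mathbb E[z^2\eta^2]}}{|\mathbb E[zx]|}.$$
For instance, suppose that $\mathbb E[x\eta\mid z]$ is a nonzero constant. Then $\hat\beta$ errs in the same direction as least squares, by about $(NT)^{1/4}$ standard errors of the instrumental variables estimator. This holds for every fixed nonzero degree of endogeneity, however small.

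## 4 Conclusion

For iid smooth moment functions of a scalar parameter and proportional panel dimensions, we have found the exact rate and limit distribution of the operator norm minimizing estimator. With probability approaching one, it lies in the interval on which the mean of the moment matrix is below the BBP threshold. It approaches an endpoint of that interval unless the moment function is uncorrelated with its derivative. Dependent data, nonsmooth moment functions and panels with $N/T\to0$ or $\infty$ are not covered by our argument.

# Appendices

## A Perturbation bounds

The perturbations we need are much larger in norm than the spectral gap. We therefore measure them relative to the distance from the top of the spectrum, as in the theory of form-bounded perturbations (Kato, 1966).

Let $H$ be regular and separated, and define
$$S=\lambda+n^{-2/3}-H,\qquad\|x\|_S=\|S^{1/2}x\|,\qquad[V]=\|S^{-1/2}VS^{-1/2}\|.$$
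Directly from the definitions,
$$|x'Vy|\le[V]\,\|x\|_S\|y\|_S,\qquad\|w\|_S=n^{-1/3},\qquad\|x\|\le n^{1/3}\|x\|_S,\qquad[V]\le n^{2/3}\|V\|.$$
We also have
$$\|RVx\|_S\lesssim[V]\,\|x\|_S,\qquad\|Rp\|_S\lesssim1,\qquad p'x\lesssim\|x\|_S.\tag{9}$$
These follow, respectively, from Lemma 1 and the relations
$$\|S^{1/2}RS^{1/2}\|\le1+n^{-2/3}\|R\|,\qquad\|Rp\|_S^2=p'Rp+n^{-2/3}\|Rp\|^2,\qquad p'S^{-1}p\le p'Rp+n^{2/3}(p'w)^2.$$

**Lemma 5.** *Let $V$ be symmetric with $[V]\le\gamma\lesssim n^{-1/12}$. Then $H+V$ is separated. Its top eigenvalue $\tilde\lambda$ and a corresponding unit eigenvector $\tilde w$ satisfy*
$$\tilde\lambda=\lambda+w'Vw+w'VRVw+O_*(n^{-2/3}\gamma^3),\qquad p'\tilde w=p'w+p'RVw+O_*(n^{-1/3}\gamma^2).$$

*Proof.* We have $H-\gamma S\preceq H+V\preceq H+\gamma S$. Thus $\ell=\tilde\lambda-\lambda$ satisfies $|\ell|\le\gamma n^{-2/3}$. On unit vectors in $w^\perp$, the quadratic form of $H+V$ is at most $\lambda_2+\gamma(\lambda-\lambda_2+n^{-2/3})$, where $\lambda_2=\lambda_2(H)$. Hence the gap shrinks by at most one half, and the top eigenvector is not orthogonal to $w$.

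Normalize that eigenvector as $w+r$ with $r\perp w$. The eigenvalue equation gives
$$r=RVw+R(V-\ell I)r,\qquad\ell=w'V(w+r).$$
Since $[V-\ell I]\le2\gamma$, (9) yields $\|r\|_S\lesssim\gamma n^{-1/3}+\gamma\|r\|_S$. Therefore
$$\|r\|_S\lesssim\gamma n^{-1/3},\qquad\|r-RVw\|_S\lesssim\gamma^2n^{-1/3}.$$
Substituting into the formula for $\ell$ proves the first expansion. The second follows from (9), because $\|w+r\|=1+O_*(\gamma^2)$ and $p'(w+r)\lesssim n^{-1/3}$. ∎

For a standard pair, $H_\delta=(H+\delta K)/\sqrt{1+\delta^2\tau^2}$ is again standard. This lets us control $K$ without assuming that it is independent of $H$. Call a realization $(H,K)$ *good* if $H_\delta$ is regular for each $\delta\in\{0,\pm n^{-1/3},n^{-5/12}\}$. By Theorem 1, a standard pair is good with overwhelming probability.

**Lemma 6.** *If $(H,K)$ is good and $H$ is separated, then $[K]\lesssim n^{1/3}$ and $p'RKw\lesssim n^{-1/12}$.*

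*Proof.* Regularity at $\delta=0$ and $\delta=\pm n^{-1/3}$ gives $\lambda_1(H\pm n^{-1/3}K)\le\lambda+n^{-2/3+C\kappa}$. Hence $\pm n^{-1/3}K\preceq n^{C\kappa}S$, which is the first claim.

Next, apply Lemma 5 to $V=n^{-5/12}K$, for which $\gamma\lesssim n^{-1/12}$. By Lemma 1, both $p'\tilde w$ and $p'w$ are $O_*(n^{-1/2})$. The remainder $n^{-1/3}\gamma^2$ is also $O_*(n^{-1/2})$. Thus $n^{-5/12}p'RKw\lesssim n^{-1/2}$. ∎

## B Proof of Lemma 3

We derive approximate Gaussian integration by parts identities in the manner of Stein (1972). The entrywise expansion is a variant of the cumulant method of Khorunzhy, Khoruzhenko and Pastur (1996).

**Step 1: a cutoff.** By Theorem 1 and Lemma 1, $\operatorname{tr}R^2=\sum_j\|Re_j\|^2\lesssim n^{4/3}$ w.p.a.1. Choose $C_0$ so that
$$\Gamma=n^{-4/3-C_0\kappa}\operatorname{tr}R^2\le1\quad\text{w.p.a.1},$$
and set $\Gamma=\infty$ if $\lambda$ is not simple. Let $\chi$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty]$. Put
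$$\Phi=\phi(Z_1,Z_2,Z_3)\,\chi(\Gamma),$$
where $\phi$ is smooth and bounded, with bounded first and second derivatives. Write $\phi_j$ for its partial derivatives.

We use $f=w_t\Phi$ with $\phi$ odd in $(Z_1,Z_2)$, and $f=w_iw_t\Phi$ with $\phi$ even in $(Z_1,Z_2)$. In both cases $f$ does not depend on the sign of $w$, and it is a smooth function of the matrix entries. The function $f$ and its derivatives vanish unless $\Gamma\le2$, in which case $H$ is separated.

**Step 2: derivatives.** Fix $(i,t)$ and let $\Delta=e_ie_t'+e_te_i'$. Write $\partial$ and $\partial_k$ for the derivatives in $h=h_{it}$ and $k=k_{it}$. Differentiating $Hw=\lambda w$ and $R(\lambda-H)=I-ww'$ gives
$$\begin{aligned}
\partial w&=R\Delta w,\\
\partial R&=R\Delta R-(w'\Delta w)R^2-R^2\Delta ww'-ww'\Delta R^2,\\
\partial^2w&=2R\Delta R\Delta w-2(w'\Delta w)R^2\Delta w-\|R\Delta w\|^2w.
\end{aligned}\tag{10}$$
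Suppose that the pair is good and $\Gamma\le2$. Lemma 1 implies
$$p'R^jq\lesssim n^{2j/3-1},\qquad\operatorname{tr}R^j\lesssim n^{2j/3}\qquad(j\ge2).\tag{11}$$
Since $\Delta w=w_te_i+w_ie_t$, it follows that
$$p'\partial w=p'\Pi\Delta w+O_*(n^{-5/6}),\qquad p'\partial^2w=2p'\Pi\Delta\Pi\Delta w+O_*(n^{-5/6}).$$
In particular, up to errors $O_*(n^{-5/6})$,
$$\partial w_i=\rho^{-1}w_t,\qquad\partial w_t=\rho w_i,\qquad\partial^2w_i=2w_i,\qquad\partial^2w_t=2w_t.\tag{12}$$
Taking $p=\mathbf a,\mathbf b$ shows that the first two derivatives of $Z_1$ and $Z_2$ are $O_*(n^{-1/3})$.

For $Z_3$, Lemma 6 gives $\partial Z_3=2\sqrt n\,w'KR\Delta w\lesssim n^{-1/12}$. Next,
$$\partial^2Z_3=2\sqrt n\,\big(w'K\partial^2w+(\partial w)'K\partial w\big).$$
By Lemma 6 and (9), the terms arising from (10) satisfy
$$w'KR\Delta R\Delta w\lesssim n^{-7/12},\qquad(w'\Delta w)\,w'KR^2\Delta w\lesssim n^{-5/6},$$
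$$\|R\Delta w\|^2\,w'Kw\lesssim n^{-1},\qquad(\partial w)'K\partial w\lesssim n^{-2/3}.$$
The second bound uses $\|R^2p\|_S\le\|R\|\,\|Rp\|_S$. Hence $\partial^2Z_3\lesssim n^{-1/12}$. Also, $\partial_kZ_3=2\sqrt n\,w_iw_t$ and $\partial\partial_kZ_3$ are $O_*(n^{-1/2})$, and $\partial_k^2Z_3=0$.

For the cutoff, (10) and $Rw=0$ give
$$\partial\operatorname{tr}R^j=2j\big((R^{j+1})_{it}-w_iw_t\operatorname{tr}R^{j+1}\big),\tag{13}$$
$$\partial R^3=\sum_{j=1}^3R^j\Delta R^{4-j}-3(w'\Delta w)R^4-R^4\Delta ww'-ww'\Delta R^4.$$
By (11), we get $\partial\operatorname{tr}R^2\lesssim n$, $\partial\operatorname{tr}R^3\lesssim n^{5/3}$ and $\partial(R^3)_{it}\lesssim n$. Together with $\partial(w_iw_t)\lesssim n^{-1}$, this gives $\partial^2\operatorname{tr}R^2\lesssim n$. So $\partial\Gamma$ and $\partial^2\Gamma$ are $O_*(n^{-1/3})$.

All first and second derivatives of $\Phi$ are therefore $O_*(n^{-1/12})$. Set
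$$(c_f,b)=(2,n^{-1/2})\ \text{ for }f=w_t\Phi,\qquad(c_f,b)=(6,n^{-1})\ \text{ for }f=w_iw_t\Phi.$$
From (12) we conclude that
$$\partial f,\ \partial_kf\lesssim b,\qquad\partial^2f-c_ff,\ \ \partial\partial_kf,\ \ \partial_k^2f\ \lesssim\ b\,n^{-1/12}.\tag{14}$$

**Step 3: resampling one entry.** Let $(\tilde h,\tilde k)$ be an independent copy of $(h,k)$. We claim that, with overwhelming probability, the pair $(H,K)$ remains good as its $(i,t)$ entry moves along the segment from $(h,k)$ to $(\tilde h,\tilde k)$.

Both endpoints are good with overwhelming probability. Along the segment, each $H_\delta$ changes by $x\Delta$ with $x\lesssim n^{-1/2}$. By the resolvent identity, the quantities $p'Gq$ change by $O_*(n^{-1/2})$. By convexity, the top eigenvalue is at most the larger of its two endpoint values. Testing against the initial top eigenvector shows that it falls by at most $O_*(n^{-3/2})$. This proves the claim.

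Thus (14) holds along the segment, and $f$ varies along it by $O_*(bn^{-1/2})$. Taylor's formula gives
$$f(\tilde h,\tilde k)=f+(\tilde h-h)\partial f+(\tilde k-k)\partial_kf+\tfrac12c_f(\tilde h-h)^2f+O_*(bn^{-13/12}).$$
The exceptional event contributes negligibly to expectations. Indeed, $\Gamma\le2$ implies $\|R\|\le n$, so $f$ and its first two derivatives are always bounded by a polynomial in $n$ and $\|K\|$.

Multiply the expansion by $\tilde h$ or by $\tilde k$, and take expectations. We use $\mathbb E[\tilde hf(\tilde h,\tilde k)]=\mathbb E[hf]$, the analogous identity for $k$, and $\mathbb Ehk=0$. The result is
$$\mathbb E[hf]=\frac1n\mathbb E[\partial f]+\frac{c_f}2\,\mathbb E\Big[\Big(\mathbb Eh^3-\frac{2h}n\Big)f\Big]+O_*(bn^{-19/12}),\tag{15}$$
$$\mathbb E[kf]=\frac{\tau^2}n\mathbb E[\partial_kf]+\frac{c_f}2\,\mathbb E[kh^2]\,\mathbb E[f]+O_*(bn^{-19/12}).\tag{16}$$

**Step 4: the identity for $Z_3$.** Apply (16) to $f=w_iw_t\Phi$, multiply by $2\sqrt n$, and sum over the $n^2$ pairs $(i,t)$. The left side becomes $\mathbb E[Z_3\Phi]$. The middle term is $O_*(n^{-1})$, because $\sum_{i,t}w_iw_t=Z_1Z_2/2\lesssim1$. Since $\sum_{i,t}w_i^2w_t^2=1/4$, we obtain
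$$\mathbb E[Z_3\Phi]=\tau^2\,\mathbb E[\phi_3\,\chi(\Gamma)]+O_*(n^{-1/12}).\tag{17}$$

**Step 5: the identities for $Z_1$ and $Z_2$.** Apply (15) to $f=w_t\Phi$ and sum over $(i,t)$. We have $\sum_{i,t}h_{it}w_t=\lambda Z_1/\sqrt2$ and $\sum_{i,t}w_t=NZ_2/\sqrt2$. So the middle term sums to $O_*(n^{-1/2})$, and
$$\frac{\lambda_+}{\sqrt2}\,\mathbb E[Z_1\Phi]=\frac1n\sum_{i,t}\mathbb E\big[\Phi\,\partial w_t+w_t\,\partial\Phi\big]+O_*(n^{-1/12}).\tag{18}$$

Let $w^\circ=(0,v')'/\sqrt2$ and $\bar w=(u',-v')'/\sqrt2$. Then $w^\circ=(w-\bar w)/2$ and $H\bar w=-\lambda\bar w$. Hence, for $j\ge1$, the vector $R^jw^\circ$ is a multiple of $\bar w$ with norm at most one. Note also that $w'K\bar w=0$. By Lemma 1,
$$\frac1n\sum_{i,t}\partial w_t=\frac{Z_1}{\sqrt2\,n}\sum_tR_{tt}+\frac{\sqrt N}n\,\mathbf a'Rw^\circ=\frac{\rho^{-1}Z_1}{\sqrt2}+O_*(n^{-1/3}).$$
Similarly,
$$\sum_{i,t}w_t\,\partial w=R\Big(\frac{\sqrt N}2\,\mathbf a+\frac{Z_1}{\sqrt2}\,w^\circ\Big).$$
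Combining this with Lemmas 1 and 6 gives
$$\frac1n\sum_{i,t}w_t\,\partial Z_1=\frac\rho{\sqrt2}+O_*(n^{-1/3}),\qquad\frac1n\sum_{i,t}w_t\,\partial Z_2\lesssim n^{-1/3},\qquad\frac1n\sum_{i,t}w_t\,\partial Z_3\lesssim n^{-1/12}.$$
Finally, by (11) and (13),
$$\sum_{i,t}w_t\,\partial\operatorname{tr}R^2=4\sqrt N\,\mathbf a'R^3w^\circ-\sqrt2\,Z_1\operatorname{tr}R^3\lesssim n^2,$$
so $n^{-1}\sum_{i,t}w_t\,\partial\Gamma\lesssim n^{-1/3}$.

Substitute these bounds into (18) and use $\lambda_+-\rho^{-1}=\rho$. This gives the case $j=1$ of
$$\mathbb E[Z_j\Phi]=\mathbb E[\phi_j\,\chi(\Gamma)]+O_*(n^{-1/12}),\qquad j=1,2.\tag{19}$$
The case $j=2$ follows by exchanging rows and columns.

**Step 6: characteristic functions.** Let
$$\psi(s)=\mathbb E\big[\cos(s_1Z_1+s_2Z_2)\,e^{\mathrm is_3Z_3}\,\chi(\Gamma)\big].$$
Because the sign of $w$ is random and $\Gamma\le1$ w.p.a.1, $\psi$ differs from the characteristic function of $(Z_1,Z_2,Z_3)$ by $o(1)$.

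Apply (19) with $\phi=\sin(s_1Z_1+s_2Z_2)e^{\mathrm is_3Z_3}$, and (17) with the cosine in place of the sine. Uniformly over bounded $s$,
$$\frac{\partial\psi}{\partial s_j}=-s_j\psi+o(1)\quad(j=1,2),\qquad\frac{\partial\psi}{\partial s_3}=-\tau^2s_3\psi+o(1).$$
Since $\psi(0)\to1$, integration gives $\psi(s)\to\exp\{-(s_1^2+s_2^2+\tau_0^2s_3^2)/2\}$. ∎

## C Proof of Lemma 4

By Latała's bound, the first three derivatives of $H(\beta)$ have expected norms that are bounded uniformly near $\beta_0$. In particular, $\sup_\beta\|\dot H(\beta)\|=O_p(1)$ on a neighborhood of $\beta_0$. Apply Theorem 1 on a grid of mesh $n^{-3}$, and use $\|G\|\le n^{2/3}$ to pass between grid points. It follows that, w.p.a.1, $H(\beta)$ is regular throughout this neighborhood.

Now take deterministic sequences $\beta\to\beta_0$ and $0<r\le2n^{-5/12}$. For $|\delta|\le r$, write
$$V=H(\beta+\delta)-H(\beta)=\delta\dot H(\beta)+\tfrac12\delta^2\ddot H(\beta)+V_3.$$
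The integral form of the Taylor remainder gives $\sup_{|\delta|\le r}\|V_3\|=O_p(r^3)$. W.p.a.1, the pair $(H(\beta),\dot H(\beta))$ is good and $H(\beta)$ is separated. Then Lemma 6 yields
$$[V]\lesssim rn^{1/3},\qquad[V-\delta\dot H(\beta)]\lesssim(rn^{1/3})^2.$$
By Lemma 5 and (9), $H(\beta+\delta)$ is separated and, uniformly over $|\delta|\le r$,
$$\lambda(\beta+\delta)=\lambda(\beta)+\delta n^{-1/2}Z_3(\beta)+\delta^2D(\beta)+O_*(r^3n^{1/3}),\tag{20}$$
$$p'w(\beta+\delta)=p'w(\beta)+O_*\big(rn^{-1/12}+r^2n^{1/3}\big).\tag{21}$$
Here $D(\beta)=w'\dot HR\dot Hw+\frac12w'\ddot Hw$, with all quantities evaluated at $\beta$.

It remains to show that the curvature $D(\beta_0)$ is small. Take the three points $\beta_j=\beta_0+jn^{-5/12}$, $j=-1,0,1$. By Lemma 3, $Z_3(\beta_j)=O_p(1)$. For $j\neq l$, add the expansion (20) from $\beta_j$ to $\beta_l$ to the expansion from $\beta_l$ to $\beta_j$. The eigenvalues cancel. Dividing by $(\beta_j-\beta_l)^2$ leaves
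$$D(\beta_j)+D(\beta_l)\lesssim n^{-1/12}\quad\text{w.p.a.1}.$$
Since this holds for all three pairs, $D(\beta_0)\lesssim n^{-1/12}$ w.p.a.1. The lemma now follows from (20) and (21) with $\beta=\beta_0$ and $r=Mn^{-1/2}$. ∎
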